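# A CAPPED-SQUARE PROOF OF DIMENSION-FREE CONCENTRATION FOR UNBIASED SEMI-VALUE ESTIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Semi-values such as the Shapley value combine exponentially many utility values, so they are usually estimated by sampling. The SLICE estimator learns its control variates from earlier samples, and its main guarantee is an exponential $\ell_2$ tail bound with no $\log n$ loss. The existing proof derives this bound from Pinelis's inequality for vector-valued martingales. We prove it without any vector concentration inequality. We cap the squared error at the level to be excluded, expand the square, and apply Hoeffding's lemma to the real-valued cross term. This gives the theorem under its original hypotheses, with the exponent that the original argument yields and a smaller prefactor. For the Shapley value, the same expansion also improves the query bound $O(n\epsilon^{-2}\log(1/\delta))$ by removing $\log(1/\delta)$ from the term linear in $n$.

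## 1 INTRODUCTION

Semi-values (Dubey et al., 1981), including the Shapley value (Shapley, 1953), score each of $n$ players by averaging its marginal contributions to a utility. Li et al. (2026) showed that, for bounded utilities and the commonly used semi-values, $O(n\epsilon^{-2}\log(1/\delta))$ queries give $\ell_2$ error below $\epsilon$ with probability $1-\delta$. SLICE (Anonymous, 2027) keeps this rate and stays unbiased while learning two further control variates. Its main theorem, Theorem 5.4 of that paper, is the tail bound behind the rate.

The hard part of that theorem is to obtain an exponential tail for dependent vectors without paying for the dimension. The original proof takes this from Pinelis (1994). Known proofs of such inequalities mostly follow two routes (Section F). The first studies a function such as $\cosh(\lambda\|\cdot\|)$ through its derivatives or its convexity (Pinelis, 1994; Juškevičius & Šileikis, 2026). The second builds a real martingale from a smoothed norm (Juditsky & Nemirovski, 2008) or from a run of projected gradient descent (Rakhlin & Sridharan, 2017).

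We show that the theorem needs none of these constructions. The expansion of $\|M+X\|^2$ suffices, once the square is capped at the threshold in question. We borrow the device of truncating the cross term from high-probability analyses of stochastic gradient methods (e.g., Gorbunov et al., 2020).

We contribute the following:

- We give a self-contained proof of the main theorem (Theorem 5.4), together with unbiasedness (Theorem 5.1) and the query bound (Corollary 5.5). These statements keep their original numbers. Sections A to C contain the whole proof, including the sampling identities and Hoeffding's lemma.
- We recover the mean squared error (MSE) identities for SLICE from the uncapped expansion (Theorem 5.6).
- By changing the scalar estimate in our proof, we obtain a sharper query bound for the Shapley value (Theorem 5.7).

## 2 PRELIMINARIES

The setting and the estimator are those of Anonymous (2027). Throughout, $\|\cdot\|$ is the Euclidean norm.

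### 2.1 SEMI-VALUES

Fix $n\ge2$, players $N=\{1,\dots,n\}$, and a utility $U:2^N\to\mathbb R$ with values $u_S=U(S)$. The indicator vector of $S$ is $\mathbf 1_S$, and $\mathbf 1_n$ is the all-ones vector.

**Definition 2.1** (Semi-value). *Take weights $p_1,\dots,p_n\ge0$ such that the numbers $m_s:=\binom{n-1}{s-1}p_s$ sum to one. The associated semi-value has coordinates*

$$\phi_i(U)=\sum_{S\subseteq N\setminus\{i\}}p_{|S|+1}\,(u_{S\cup\{i\}}-u_S).\tag{1}$$

The coalitions $\emptyset$ and $N$ contribute $b_\partial:=(m_nu_N-m_1u_\emptyset)\mathbf 1_n$. Only $\phi^\circ:=\phi(U)-b_\partial$ is estimated.

### 2.2 SAMPLING DISTRIBUTION

Following Li et al. (2026), for $1\le s<n$ put

$$\rho_s:=\sqrt{n\Big(\frac{m_s^2}{s}+\frac{m_{s+1}^2}{n-s}\Big)},\qquad D^\star:=\Big(\sum_s\rho_s\Big)^2,\qquad q_s:=\frac{\rho_s}{\sqrt{D^\star}},\qquad Z:=\sqrt{nD^\star}.$$

A random coalition $S$ has size $s$ with probability $q_s$ and is uniform given its size. For sizes $s=|S|$ in $\mathcal I:=\{s:q_s>0\}$, define

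$$(z_S)_i:=\frac n{q_s}\Big(\frac{m_s}{s}\mathbf 1\{i\in S\}-\frac{m_{s+1}}{n-s}\mathbf 1\{i\notin S\}\Big).\tag{2}$$

With $e_s:=(m_s-m_{s+1})/q_s$ and $c_0:=m_1-m_n$, direct calculation (Section A.1) gives

$$\|z_S\|=Z,\qquad \mathbb E[u_Sz_S]=\phi^\circ,\qquad \mathbb E\big[z_S\,\big|\,|S|=s\big]=e_s\mathbf 1_n,\qquad \mathbb E[z_S]=c_0\mathbf 1_n.\tag{3}$$

### 2.3 PREDICTABILITY AND THE SLICE ESTIMATOR

Let $S_1,S_2,\dots$ be independent copies of $S$, with sizes $s_t$. Put $\mathcal F_t:=\sigma(S_1,\dots,S_t)$ and $\mathbb E_{t-1}:=\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$. Each $\mathcal F_t$ is finite, so all expectations below exist.

Round $t$ uses a vector $b_t\in\mathbb R^n$ and real numbers $\gamma_t,\bar u_{s,t},\beta_{0,s,t},\beta_{1,s,t}$ for $s\in\mathcal I$. These coefficients are *predictable*, meaning $\mathcal F_{t-1}$-measurable. The rule that fits them is otherwise arbitrary. Set

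$$\begin{aligned}
R_t&:=u_{S_t}z_{S_t}-\gamma_t(z_{S_t}-c_0\mathbf 1_n),\\
W_{0,t}&:=(\bar u_{s_t,t}-\gamma_t)(z_{S_t}-e_{s_t}\mathbf 1_n),\\
W_{1,t}&:=\langle b_t,\mathbf 1_{S_t}\rangle z_{S_t}-\mathbb E\big[\langle b_t,\mathbf 1_{S_t}\rangle z_{S_t}\,\big|\,\mathcal F_{t-1},s_t\big].
\end{aligned}\tag{4}$$

SLICE evaluates the last expectation by a closed formula, which we will not need. Its output after $T$ rounds is

$$\widehat\phi_T:=\frac1T\sum_{t=1}^TG_t+b_\partial,\qquad G_t:=R_t-\beta_{0,s_t,t}W_{0,t}-\beta_{1,s_t,t}W_{1,t}.\tag{5}$$

We write the error as

$$\widehat\phi_T-\phi(U)=\frac{M_T}{T},\qquad M_t:=\sum_{r=1}^tX_r,\qquad X_t:=G_t-\phi^\circ.\tag{6}$$

## 3 MOTIVATIONS

**Expanding the Square.** In every dimension,

$$\|M_t\|^2=\|M_{t-1}\|^2+2\langle M_{t-1},X_t\rangle+\|X_t\|^2.\tag{7}$$

Suppose that the $X_t$ are martingale differences of norm at most $L$. Then $\|M_t\|^2$ is a real martingale plus an increase of at most $L^2$ per step. The obstacle is that the cross term can be of order $TL^2$. With that bound, the scalar inequality of Azuma (1967) controls $\|M_T\|$ only at scale $LT^{3/4}$, while we need $L\sqrt T$.

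**Capping at the Threshold.** To bound the probability of $\|M_T\|\ge x$, we can ignore all growth above $x$. Below that level, the cross term is at most $2xL$. A real martingale with $T$ steps of this size must then climb about $x^2$. The corresponding exponent has order $x^4/(Tx^2L^2)=x^2/(TL^2)$, which is the order we want.

## 4 METHOD

### 4.1 THE CAPPED SQUARE

The following deterministic statement is our entire reduction from vectors to scalars.

**Lemma 4.1** (Capped square). *Suppose $\|X_t\|\le L$. For $x>0$, put*

$$Q_t:=\min\{\|M_t\|^2,x^2\},\qquad v_t:=M_{t-1}\mathbf 1\{\|M_{t-1}\|<x\}.$$

*Then*

$$Q_t\le Q_{t-1}+2\langle v_t,X_t\rangle+L^2.\tag{8}$$

By construction, $v_t$ is predictable and $\|v_t\|\le x$.

### 4.2 THE SCALAR ESTIMATE

**Lemma 4.2** (Hoeffding, 1963). *A real random variable with $|Y|\le a$ satisfies $\mathbb E e^{Y-\mathbb EY}\le e^{a^2/2}$.*

Here $Y$ is bounded before it is centered. This is why our proof loses nothing in the exponent compared with the original one.

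## 5 THEORY

### 5.1 FINITE-SAMPLE UNBIASEDNESS

We merge the two controls by defining

$$\begin{aligned}
g_t&:=\beta_{0,s_t,t}(\bar u_{s_t,t}-\gamma_t)+\beta_{1,s_t,t}\langle b_t,\mathbf 1_{S_t}\rangle,\\
V_t&:=(u_{S_t}-\gamma_t)z_{S_t}-g_tz_{S_t}+\mathbb E[g_tz_{S_t}\mid\mathcal F_{t-1},s_t].
\end{aligned}\tag{9}$$

**Theorem 5.1** (Unbiasedness). *For any semi-value, utility, and predictable coefficients, $X_t=V_t-\mathbb E_{t-1}V_t$. In particular, $\mathbb E\widehat\phi_T=\phi(U)$ for each fixed $T\ge1$.*

**Remark 5.2** (Randomized fitting). *The filtration may contain further randomness, as long as $S_t$ is independent of $\mathcal F_{t-1}$. Our proofs then apply unchanged whenever the expectations exist, as they do under Equation (10).*

### 5.2 DIMENSION-FREE CONCENTRATION

The hypotheses of the original theorem are that, for constants $C,\bar\beta>0$,

$$|u_S|,\ |\gamma_t|,\ |\bar u_{s,t}|\le C,\qquad \|b_t\|_1\le2C,\qquad 0\le\beta_{j,s,t}\le\bar\beta.\tag{10}$$

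Put $H:=(3+8\bar\beta)CZ$ and $L:=(4+8\bar\beta)CZ$, so that $L\le\frac43H$.

**Proposition 5.3** (Bounded increments). *Equation (10) implies $\|V_t\|\le H$ and $\|X_t\|\le L$.*

**Theorem 5.4** (Main theorem). *For any semi-value, any utility and predictable coefficients satisfying Equation (10), any $T\ge1$, and any $\epsilon>0$,*

$$\mathbb P\big(\|\widehat\phi_T-\phi(U)\|\ge\epsilon\big)\le e^{4/9}\exp\Big(-\frac18\cdot\frac{T\epsilon^2}{(3+8\bar\beta)^2C^2nD^\star}\Big).\tag{11}$$

The original statement has prefactor $2$ and an unspecified universal constant $c$ in place of $1/8$. Its proof gives $c=1/8$ when Pinelis's sharp constant is inserted. Since $e^{4/9}<2$, Equation (11) implies the original statement even with that value of $c$.

**Corollary 5.5** (Query complexity). *Under the same hypotheses, for $\delta\in(0,1)$, the probability in Equation (11) is at most $\delta$ once*

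$$T\ge\frac{8(3+8\bar\beta)^2C^2nD^\star}{\epsilon^2}\log\frac2\delta.$$

### 5.3 VARIANCE REDUCTION

The remaining two results play no part in the proof of the main theorem.

For fixed $s,t$, give random vectors the inner product $\mathbb E[\langle\cdot,\cdot\rangle\mid\mathcal F_{t-1},s_t=s]$. Let $A_{s,t}$ be the Gram matrix of $W_{0,t},W_{1,t}$, and let $h_{s,t}\in\mathbb R^2$ list their inner products with $R_t$. Write $\beta_{s,t}:=(\beta_{0,s,t},\beta_{1,s,t})^\top$, $\beta^\star_{s,t}:=A_{s,t}^\dagger h_{s,t}$, and $\|y\|_A^2:=y^\top Ay$, where $\dagger$ is the pseudoinverse. Let $\widehat\phi_T^{(0)}$ be the estimator with the same $\gamma_t$ and all $\beta_{s,t}=0$.

**Theorem 5.6** (MSE identity; Anonymous, 2027, Theorems 5.6 and 5.8). *For any predictable coefficients, $h_{s,t}\in\operatorname{Range}(A_{s,t})$ and*

$$\mathrm{MSE}(\widehat\phi_T)-\mathrm{MSE}(\widehat\phi_T^{(0)})=\frac1{T^2}\sum_{t=1}^T\sum_{s\in\mathcal I}q_s\,\mathbb E\Big[\|\beta_{s,t}-\beta^\star_{s,t}\|_{A_{s,t}}^2-h_{s,t}^\top A_{s,t}^\dagger h_{s,t}\Big].\tag{12}$$

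*The right side is nonpositive when $\beta_{s,t}=\beta^\star_{s,t}$ for all $s,t$.*

### 5.4 SEPARATING DIMENSION FROM CONFIDENCE

The cross term in Equation (8) involves $X_t$ in only one direction. Its variance in that direction can be much smaller than $L^2$. Let $\kappa$ be the largest eigenvalue of $\mathbb E[z_Sz_S^\top]$, and put $K:=(2+4\bar\beta)C$.

**Theorem 5.7** (Refined query complexity). *Under the hypotheses of Theorem 5.4, for $\delta\in(0,1)$, we have $\mathbb P(\|\widehat\phi_T-\phi(U)\|\ge\epsilon)\le\delta$ once*

$$T\ge\max\Big\{\frac{16K^2nD^\star}{\epsilon^2},\ \ \frac{32K^2\kappa}{\epsilon^2}\log\frac1\delta,\ \ \frac{8K\sqrt{nD^\star}}{\epsilon}\log\frac1\delta\Big\}.\tag{13}$$

*For the Shapley value, $D^\star\le\pi^2$ and $\kappa\le2\pi^2$. With $C$ and $\bar\beta$ fixed, the sufficient number of samples is then*

$$O\Big(\frac{n+\log(1/\delta)}{\epsilon^2}+\frac{\sqrt n\,\log(1/\delta)}{\epsilon}\Big).$$

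## 6 CONCLUSION

The dimension-free tail bound for SLICE follows from Hoeffding's lemma applied to the increments of a capped squared error. The argument keeps the hypotheses and the exponent of the original proof. It can also use directional variance, which improves the query bound for the Shapley value.

## A AUXILIARY IDENTITIES AND LEMMAS

### A.1 Proof of Equation (3)

Let $|S|=s\in\mathcal I$. Summing the squares in Equation (2) gives $\|z_S\|^2=n\rho_s^2/q_s^2=nD^\star$.

The probability of $S$ is $q_s/\binom ns$. Multiplying it by $(z_S)_i$ gives $p_s$ if $i\in S$ and $-p_{s+1}$ otherwise, which is the coefficient of $u_S$ in Equation (1). For sizes $1\le s<n$ outside $\mathcal I$, both coefficients vanish. Hence $\mathbb E[u_Sz_S]=\phi^\circ$.

Given the size $s$, each player lies in $S$ with probability $s/n$, so each coordinate of $z_S$ has conditional mean $e_s$. Finally, $\sum_{s\in\mathcal I}q_se_s=\sum_{s=1}^{n-1}(m_s-m_{s+1})=c_0$. ∎

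### A.2 Proof of Lemma 4.1

If $\|M_{t-1}\|<x$, then $Q_{t-1}=\|M_{t-1}\|^2$ and $v_t=M_{t-1}$, so the claim follows from $Q_t\le\|M_t\|^2$ and Equation (7). Otherwise $v_t=0$ and $Q_t\le x^2=Q_{t-1}$. ∎

### A.3 Proof of Lemma 4.2

We recall the standard argument. The function $\psi(\lambda):=\log\mathbb Ee^{\lambda(Y-\mathbb EY)}$ has $\psi(0)=\psi'(0)=0$. Its second derivative is the variance of $Y$ under the law reweighted in proportion to $e^{\lambda Y}$, which is at most $a^2$. Hence $\psi(1)\le a^2/2$. ∎

## B UNBIASEDNESS

### B.1 Proof of Theorem 5.1

Given $\mathcal F_{t-1}$ and $s_t$, all coefficients of round $t$ are constants. Equations (3) and (4) therefore give

$$\beta_{0,s_t,t}W_{0,t}+\beta_{1,s_t,t}W_{1,t}=g_tz_{S_t}-\mathbb E[g_tz_{S_t}\mid\mathcal F_{t-1},s_t],$$

so $G_t=V_t+\gamma_tc_0\mathbf 1_n$. The last two terms of $V_t$ cancel under $\mathbb E_{t-1}$, leaving

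$$\mathbb E_{t-1}V_t=\mathbb E_{t-1}[(u_{S_t}-\gamma_t)z_{S_t}]=\phi^\circ-\gamma_tc_0\mathbf 1_n.\tag{14}$$

Thus $V_t-\mathbb E_{t-1}V_t=G_t-\phi^\circ=X_t$, and $\mathbb EM_T=0$. ∎

## C CONCENTRATION AND QUERY COMPLEXITY

### C.1 Proof of Proposition 5.3

Equation (10) gives $|u_{S_t}-\gamma_t|\le2C$ and $|g_t|\le4\bar\beta C$. Since $\|z_{S_t}\|=Z$, the three terms of $V_t$ have norms at most $2CZ$, $4\bar\beta CZ$, and $4\bar\beta CZ$. Hence $\|V_t\|\le(2+8\bar\beta)CZ\le H$. The middle expression in Equation (14) has norm at most $2CZ$, so $\|X_t\|\le(4+8\bar\beta)CZ=L$. ∎

### C.2 Proof of Theorem 5.4 and Corollary 5.5

Take $x=T\epsilon$ in Lemma 4.1, and let $\theta>0$. The real variable $Y_t:=2\theta\langle v_t,V_t\rangle$ satisfies $|Y_t|\le2\theta xH$. Because $v_t$ is predictable, $Y_t-\mathbb E_{t-1}Y_t=2\theta\langle v_t,X_t\rangle$. Equation (8) and Lemma 4.2, applied given $\mathcal F_{t-1}$, yield

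$$\mathbb E_{t-1}e^{\theta Q_t}\le e^{\theta Q_{t-1}}\exp\big(\theta L^2+2\theta^2x^2H^2\big).$$

Iterating from $Q_0=0$ and applying Markov's inequality gives

$$\mathbb P(\|M_T\|\ge x)\le e^{-\theta x^2}\,\mathbb Ee^{\theta Q_T}\le\exp\big(\theta TL^2+2\theta^2x^2TH^2-\theta x^2\big).\tag{15}$$

At $\theta=1/(4TH^2)$, the exponent is

$$\frac{L^2}{4H^2}-\frac{x^2}{8TH^2}\le\frac49-\frac{T\epsilon^2}{8H^2}.$$

By Equation (6), this proves Equation (11). The bound is at most $\delta$ when $T\ge8H^2\epsilon^{-2}\log(2/\delta)$, which is Corollary 5.5. ∎

## D VARIANCE REDUCTION

### D.1 Proof of Theorem 5.6

This is the least-squares argument of Anonymous (2027), phrased as a projection. Taking expectations in Equation (7) gives $\mathrm{MSE}(\widehat\phi_T)=T^{-2}\sum_t\mathbb E\|X_t\|^2$.

Condition on $\mathcal F_{t-1}$ and $s_t=s$, and drop the indices. Let $\alpha_0W_0+\alpha_1W_1$ be the orthogonal projection of $R-\phi^\circ$ onto the span of $W_0,W_1$. Both controls have mean zero and so are orthogonal to $\phi^\circ$. The normal equations are therefore $A\alpha=h$. Hence $h\in\operatorname{Range}(A)$, and we may take $\alpha=\beta^\star$.

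By Pythagoras, the conditional second moment of $X_t$ is $\|\beta-\beta^\star\|_A^2$ plus a term that does not depend on $\beta$. Subtracting its value at $\beta=0$ leaves $\|\beta-\beta^\star\|_A^2-\|\beta^\star\|_A^2$, and $\|\beta^\star\|_A^2=h^\top A^\dagger h\ge0$. Averaging over $s$ and the past, and summing over $t$, gives Equation (12). ∎

## E REFINED QUERY COMPLEXITY

### E.1 Proof of Theorem 5.7

By Theorem 5.1 and Equation (14), $\langle v_t,X_t\rangle$ is the difference of two centered variables: $(u_{S_t}-\gamma_t)\langle v_t,z_{S_t}\rangle$ centered given $\mathcal F_{t-1}$, and $g_t\langle v_t,z_{S_t}\rangle$ centered given $(\mathcal F_{t-1},s_t)$. Neither centering increases the second moment. The triangle inequality for root mean squares gives

$$\mathbb E_{t-1}\langle v_t,X_t\rangle^2\le(2C+4\bar\beta C)^2\,\mathbb E_{t-1}\langle v_t,z_{S_t}\rangle^2\le K^2\kappa x^2.$$

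Take $x=T\epsilon$ and $\theta:=\min\{1/(16TK^2\kappa),\,1/(4xKZ)\}$. Since $L=2KZ$, we have $|2\theta\langle v_t,X_t\rangle|\le1$. The inequality $e^y\le1+y+y^2$ for $|y|\le1$ gives

$$\mathbb E_{t-1}e^{2\theta\langle v_t,X_t\rangle}\le\exp(4\theta^2x^2K^2\kappa).$$

Using this in place of Lemma 4.2 turns Equation (15) into

$$\mathbb P(\|M_T\|\ge x)\le\exp\big(\theta TL^2+4\theta^2x^2TK^2\kappa-\theta x^2\big).$$

The first condition in Equation (13) gives $TL^2\le x^2/4$, and the choice of $\theta$ gives $4\theta TK^2\kappa\le1/4$. The probability is therefore at most

$$e^{-\theta x^2/2}=\exp\Big(-\min\Big\{\frac{T\epsilon^2}{32K^2\kappa},\frac{T\epsilon}{8KZ}\Big\}\Big),$$

which the other two conditions make at most $\delta$.

For the Shapley value, $m_s=1/n$ and $\rho_s=(s(n-s))^{-1/2}$. The function $(y(n-y))^{-1/2}$ is convex on $(0,n)$, so its value at $s$ is at most its integral over $[s-\frac12,s+\frac12]$. Thus

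$$\sqrt{D^\star}\le\int_0^n\frac{dy}{\sqrt{y(n-y)}}=\pi.$$

Equation (2) gives $z_S\perp\mathbf 1_n$ in this case. By permutation symmetry, $\mathbb E[z_Sz_S^\top]$ is then a multiple of the projection onto $\mathbf 1_n^\perp$. Its trace is $nD^\star$, so $\kappa=nD^\star/(n-1)\le2\pi^2$. ∎

## F EXTENDED RELATED WORK

### F.1 Potentials and Comparison Inequalities

Pinelis (1994, Theorem 3.5) proves that Hilbert-space martingale differences of norm at most $L$ satisfy $\mathbb P(\|M_T\|\ge x)\le2e^{-x^2/(2TL^2)}$. His method bounds the second derivative of $\cosh(\lambda\|\cdot\|)$ along lines and extends to 2-smooth Banach spaces. Kallenberg & Sztencel (1991) reduce Hilbert-space martingales to planar ones, and Hayes (2005) gives a related Euclidean tail bound.

Juškevičius & Šileikis (2026) give an elementary proof and refinements of Pinelis's bound. They construct an affine majorant for a function of the norm on a disk, verify it on the boundary circle, and deduce a comparison with Rademacher sums. A similar reduction to parallel vectors appears in Orabona & Pál (2016). In our proof, these derivative and extremal arguments are replaced by the two sentences of Section A.2.

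### F.2 Reductions to Real Martingales

Juditsky & Nemirovski (2008) linearize a smoothed norm and then apply scalar concentration. The closest earlier proof, and the shortest we know, is in the introduction of Rakhlin & Sridharan (2017). It runs projected gradient descent on the increments, bounds the regret, takes a supremum over comparators to recover the norm, and applies Azuma's inequality. The regret bound comes from expanding a square and using that projection is nonexpansive. To reach the form of Theorem 5.4, one must also absorb an additive shift of order $\sqrt T$.

Our proof keeps only the expanded square and the scalar exponential bound. The cap replaces the auxiliary algorithm, its step size, the projection, and the comparator, and no shift remains to be absorbed.

Setting an iterate to zero outside a ball, as we do in $v_t$, is an established device in stochastic optimization (Gorbunov et al., 2020). Our contribution is to use it, together with the centering in Equation (9), to prove the SLICE theorem directly. Likewise, the separation of total from directional variance in Theorem 5.7 is familiar for independent sums (Bousquet, 2002).

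## G LIMITATIONS

We reprove the theorem about SLICE, and not Pinelis's inequality with its sharp constant. For general martingale differences of norm at most $L$, taking $H=L$ in Section C.2 gives $\exp(\frac14-\frac{x^2}{8TL^2})$, whose rate is a quarter of his. We match the original SLICE exponent because that proof doubles the increment bound when centering, while Lemma 4.2 does not. The constant $1/8$ is not optimal: combining Proposition 5.3 with Pinelis's inequality gives $9/32$ with prefactor $2$. Finally, Equation (7) requires an inner product, so the proof as written is specific to $\ell_2$ error.
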